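# Sharp convex relaxations of the nonnegative orthogonality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Meng, Wen and Chen described the nonnegative matrices with orthonormal columns by spherical constraints and one equation $\|XV\|_F=1$, in which $V$ is a free parameter. We ask how well the convex inequalities $\|XV\|_F\le 1$, taken over all $V$ and joined by the obvious bounds on row and column sums, describe the convex hull of this set. We prove that they describe it entrywise up to the golden ratio, and that no smaller constant works in all dimensions. A strengthened second-order cone relaxation loses only the factor $2\sqrt2/3\approx0.943$, which is attained in every nontrivial dimension. Both results come from one rounding procedure. It yields a polynomial-time $2\sqrt2/3$-approximation for nonnegative linear objectives, where the best explicit constant known to us was $0.773$. It also approximates the projection of an arbitrary real matrix within a factor $2/\sqrt3<1.155$ in distance. Neither problem has a polynomial-time approximation scheme unless P = NP.

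## 1. Introduction

This paper studies the convex hull of

$$\mathcal S^{n,k}_+=\{X\in\mathbb R^{n\times k}: X^\top X=I_k,\ X\ge0\},\qquad 1\le k\le n .$$

A matrix belongs to $\mathcal S^{n,k}_+$ exactly when its columns are nonnegative unit vectors with disjoint supports. For $k=n$, the hull is the Birkhoff polytope. For $1<k<n$, no expression for it is known [13, 14].

Call $V\in\mathbb R^{k\times r}$, $1\le r\le k$, *admissible* if $\|V\|_F=1$ and all entries of $VV^\top$ are positive. Jiang et al. [10] showed that a nonnegative matrix with unit columns lies in $\mathcal S^{n,k}_+$ if and only if $\|XV\|_F=1$. Any one admissible $V$ serves this purpose, and their penalty method keeps $V$ fixed. Different choices of $V$, however, give different valid convex inequalities $\|XV\|_F\le1$. With $\mathbf e$ the all-one vector, put

$$\mathcal P=\{X\in\mathbb R^{n\times k}:X\ge0,\ X\mathbf e\le\mathbf e,\ X^\top\mathbf e\ge\mathbf e\},$$

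$$\mathcal R=\{X\in\mathcal P:\|XV\|_F\le1\ \text{for all admissible }V\}. \tag{1.1}$$

Then $\mathcal R\supseteq\operatorname{conv}\mathcal S^{n,k}_+$. Our question is the following: *how much larger than the convex hull can $\mathcal R$ be?*

### 1.1. Applications

Knowing the hull amounts to knowing its support function

$$\max_{X\in\mathcal S^{n,k}_+}\ \langle C,X\rangle. \tag{1.2}$$

Since $\|X\|_F^2=k$ on $\mathcal S^{n,k}_+$, problem (1.2) has the same solutions as the *projection problem*

$$\min_{X\in\mathcal S^{n,k}_+}\ \|X-C\|_F^2 . \tag{1.3}$$

This is the subproblem of a projected gradient method on $\mathcal S^{n,k}_+$. It is the first test problem of [10], where it also appears as one block of the K-indicators model [3].

For $C\ge0$, problem (1.2) is an *allocation problem*: choose disjoint nonempty sets $S_1,\dots,S_k$ of rows to maximize $\sum_j(\sum_{i\in S_j}C_{ij}^2)^{1/2}$. Appending $k$ zero rows removes the nonemptiness requirement. Thus (1.2) includes the problem of distributing indivisible goods so as to maximize the sum of the square roots of additive utilities.

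### 1.2. Related works

Error bounds and exact penalties for $\mathcal S^{n,k}_+$ are developed in [4, 10, 14, 17]. Wang et al. [19] give a feasible method that works on fixed supports and avoids (1.3). These algorithms are analyzed in terms of stationary points. The framework of Liu et al. [13] optimizes over convex hulls, and for $\mathcal S^{n,k}_+$ they replace the unknown hull by a product of nonnegative balls [14]. Charikar and Hu [2] give approximation algorithms for orthogonal nonnegative matrix factorization, which has a different objective. We know of no earlier constant-factor description of the hull, and of no stated approximation ratio for (1.3).

In infinite dimensions, Grząślewicz [9] proved that the positive contractions on $L^p[0,1]$, $1<p<\infty$, form the closed convex hull of the positive invertible isometries in the weak operator topology. Matrices behave differently because a row cannot be split between columns. Theorem 3.1 measures the resulting loss.

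For sums of square roots of additive utilities, Makarychev and Sviridenko [15, section 7] obtain the ratio $0.773$ from a more general result. Kell and Sun [11] give curvature-dependent bounds for concave utilities.

Closest to us in technique are Feng and Li [6] and Feng, Hu and Li [5]. They apply the rounding of Shmoys and Tardos [18] to logarithmic utilities and, building on [1], obtain the factor $e^{1/e}$. We use the same rounding and the same "equal up to one item" property, which is Lemma 3.3(ii) below. For $C\ge0$, our second relaxation is a square-root counterpart of the convex program in [5]. We also have to handle the constraints in (1.1), coefficients of both signs, and the distance objective.

### 1.3. Our contribution

Let $\varphi=(1+\sqrt5)/2$. We prove that for every $X\in\mathcal R$ there is $Y\in\operatorname{conv}\mathcal S^{n,k}_+$ with

$$\varphi^{-1}X\le Y\le\varphi X\quad\text{entrywise},$$

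and that $\varphi^{-1}$ is the best dimension-free constant on the left. We then define a second-order cone representable set $\mathcal Q$ between the hull and $\mathcal R$. For $X\in\mathcal Q$ the bounds improve to

$$\tfrac{2\sqrt2}{3}X\le Y\le X,$$

and $2\sqrt2/3$ is best possible for each pair $1<k<n$. Each result belongs to a one-parameter family of sharp bounds whose constants tend to $1$ for matrices that are spread over many rows.

As consequences, we obtain the ratio $2\sqrt2/3$ for (1.2) with $C\ge0$ and the ratio $4/3$ for (1.3) with arbitrary $C$. The relative gap $\|X-C\|_F/\operatorname{dist}(C,\mathcal S^{n,k}_+)-1$ reported in [10] can therefore always be brought below $0.155$, up to the accuracy of a convex solver. Moreover, both relaxations solve all planted instances of [10] exactly.

### 1.4. Organization

Section 2 reformulates $\mathcal R$ and introduces $\mathcal Q$. Section 3 proves the two sharp theorems, and section 4 treats the projection. Section 5 contains final remarks. Hardness of approximation is shown in Appendix A.

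### 1.5. Notations

We write $[n]=\{1,\dots,n\}$. The $j$-th column of $X$ is $\mathbf x_j$, and $\|X\|_2$ is its spectral norm. Inequalities between matrices are entrywise, as are $C^+=\max(C,0)$ and $C^-=\max(-C,0)$. For $A\subseteq[n]$ we put $\mathbf x(A)=\sum_{i\in A}x_i$ and $A^c=[n]\setminus A$. We use $0/0=0$ and $a/0=\infty$ for $a>0$. When a column is fixed, we drop its index and write $\mathbf c,\mathbf x,\mathbf p$, with entries $c_i,x_i,p_i$.

## 2. Reformulation of the set (1.1)

The infinitely many inequalities in (1.1) can be replaced by one auxiliary matrix. The equivalence of (ii) and (iii) below is a form of the classical Schur test and its converse.

**Lemma 2.1.** *For $X\ge0$ the following are equivalent:*

*(i) $\|XV\|_F\le1$ for all admissible $V$;*

*(ii) $\|X\|_2\le1$;*

*(iii) there is $W\in\mathbb R^{n\times k}$ such that*

$$W\ge0,\qquad W\mathbf e\le\mathbf e,\qquad \sum_{i}X_{ij}^2/W_{ij}\le1\quad\forall j\in[k]. \tag{2.1}$$

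*Proof.* Positive unit vectors are admissible. So (i) gives $\|Xv\|\le\|X|v|\|\le\|v\|$ for all $v$ by continuity, which is (ii). The converse follows from $\|XV\|_F\le\|X\|_2\|V\|_F$.

Assume (ii). After a permutation, $X^\top X$ is block diagonal with irreducible blocks, where $1\times1$ zero blocks are allowed. Joining their Perron vectors gives $v>0$ with $X^\top Xv\le v$. Set $W_{ij}=X_{ij}v_j/(Xv)_i$. Then $W\mathbf e\le\mathbf e$ and $\sum_iX_{ij}^2/W_{ij}=(X^\top Xv)_j/v_j\le1$.

Assume (iii). The Cauchy–Schwarz inequality gives $(Xv)_i^2\le\sum_jv_j^2X_{ij}^2/W_{ij}$ for every $v$. Summing over $i$ yields (ii). ∎

One may read $W_{ij}$ as the fraction of row $i$ given to column $j$. For $X\in\mathcal S^{n,k}_+$, the 0–1 matrix of the support satisfies (2.1), and it also dominates $X$. Adding this requirement leads to

$$\mathcal Q=\Big\{X\in\mathcal P:\ \exists P\in\mathcal P\ \text{ with }\ X\le P,\ \ \sum_iX_{ij}^2/P_{ij}\le1\ \ \forall j\in[k]\Big\}. \tag{2.2}$$

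We call such a $P$ a *certificate* of $X$. The set $\mathcal Q$ is a perspective relaxation in the sense of [7], and it is representable with $nk$ three-dimensional second-order cones. By Lemma 2.1,

$$\operatorname{conv}\mathcal S^{n,k}_+\subseteq\mathcal Q\subseteq\mathcal R\subseteq\mathcal P.$$

If $k=n$, all four sets coincide by the Birkhoff–von Neumann theorem. If $k=1$, the first three coincide, because any $\mathbf x\in\mathcal R$ lies on the segment between $\mathbf x/\mathbf e^\top\mathbf x$ and $\mathbf x/\|\mathbf x\|$.

## 3. Approximate Birkhoff–von Neumann theorems

We now state the main results. For $\delta,\mu\in(0,1]$ define

$$\varphi_\delta=\frac{\delta+\sqrt{\delta^2+4}}2,\qquad \rho_\mu=\sqrt{1-\frac{\mu^4}{(4-\mu^2)^2}} .$$

Thus $\varphi_1=\varphi$ and $\rho_1=2\sqrt2/3$.

**Theorem 3.1.** *If $X\in\mathcal R$ and $X\mathbf e\le\delta\mathbf e$, then there is $Y\in\operatorname{conv}\mathcal S^{n,k}_+$ with*

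$$\varphi_\delta^{-1}X\le Y\le\varphi_\delta X.$$

*For each $\delta$, the factor $\varphi_\delta^{-1}$ cannot be replaced by a larger constant independent of $n$ and $k$, even if the upper bound on $Y$ is dropped.*

**Theorem 3.2.** *If $X\in\mathcal Q$ has a certificate $P$ with $X\le\mu P$, then there is $Y\in\operatorname{conv}\mathcal S^{n,k}_+$ with*

$$\rho_\mu X\le Y\le X.$$

*For each $\mu$, the factor $\rho_\mu$ is optimal in the same sense. The factor $\rho_1$ is optimal for every fixed pair $1<k<n$.*

For $\delta=\mu=1$ the theorems apply to all of $\mathcal R$ and $\mathcal Q$. For small parameters, $\varphi_\delta=1+\delta/2+O(\delta^2)$ and $\rho_\mu=1-\mu^4/32+O(\mu^6)$.

We analyze a rounding procedure in section 3.1, derive the existence of $Y$ in section 3.2, and prove optimality in section 3.3.

### 3.1. A rounding procedure

Steps S1 and S2 below are the rounding of Shmoys and Tardos [18].

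> **Procedure 1.** Rounding $P\in\mathcal P$ to $Z\in\mathcal S^{n,k}_+$ for a given $C\in\mathbb R^{n\times k}$.
>
> **S1.** For each $j$, order the rows by nonincreasing $C_{ij}$. In this order, lay out consecutive half-open intervals $J_{ij}$ of lengths $P_{ij}$, starting at $0$. For each *slot* $(j,l)\in[k]\times[n]$, let $M_{i,(j,l)}$ be the length of $J_{ij}\cap[l-1,l)$.
>
> **S2.** Write $M$ as a convex combination of matchings between rows and slots. Draw one matching, using the coefficients as probabilities.
>
> **S3.** Let $S_j$ be the set of rows matched to slots of column $j$. If the restriction of $\mathbf c_j^+$ to $S_j$ is nonzero, normalize it to get $\mathbf z_j$. Otherwise, let $\mathbf z_j$ be the coordinate vector of the row matched to $(j,1)$.

The row and column sums of $M$ are at most one, so S2 is possible by the Birkhoff–von Neumann theorem. A slot of total weight one is matched in every outcome. This applies to $(j,1)$ because $P^\top\mathbf e\ge\mathbf e$. The sets $S_j$ are disjoint, so $Z\in\mathcal S^{n,k}_+$.

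Fix a column, and let $i_*$ be the row in its first slot. Put

$$a_i=(c_i^+)^2,\qquad U=\sum_{i\in S}a_i,\qquad T=a_{i_*},$$

$$A_t=\{i:c_i\ge-t\},\qquad \Lambda(\mathbf p)=\int_0^\infty\big(1-\mathbf p(A_t)\big)^+\,dt .$$

**Lemma 3.3.** *The following statements hold.*

*(i) $\Pr(i\in S)=p_i$ for all $i$.*

*(ii) There is a nonrandom $u\ge0$ such that $u^2\le U\le u^2+T$ in every outcome.*

*(iii) $\mathbb E\,\mathbf c^\top\mathbf z=\mathbb E\sqrt U-\Lambda(\mathbf p)$.*

*Proof.* A row is matched to at most one slot, and its weights on the slots of the column sum to $p_i$. This gives (i).

Let $h(t)=a_i$ for $t\in J_i$, and $h(t)=0$ for $t\ge\mathbf e^\top\mathbf p$. Then $h$ is nonincreasing. Let $v_l=a_i$ if slot $l$ is matched to row $i$, and $v_l=0$ if it is unmatched. In the first case $J_i$ meets $[l-1,l)$. In the second case $\mathbf e^\top\mathbf p<l$, so $h(l)=0$. In both cases $h(l)\le v_l\le h(l-1)$. With $u^2=\sum_{l=1}^nh(l)$ we get $U\ge u^2$ and $U-T=\sum_{l\ge2}v_l\le u^2$. This is (ii).

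By the ordering in S1, $c_{i_*}=\max_{i\in S}c_i$. Hence $\mathbf c^\top\mathbf z=\sqrt U-c_{i_*}^-$ in both branches of S3. The intervals of the rows in $A_t$ fill $[0,\mathbf p(A_t))$, so $\Pr(c_{i_*}^->t)=(1-\mathbf p(A_t))^+$ for $t\ge0$. Integration gives (iii). ∎

The next estimate is the source of both sharp constants.

**Lemma 3.4.** *Let $0<\lambda<1$, $\theta_i\ge0$ and $\eta_i\in[0,1]$ satisfy*

$$\theta_i^2\le\eta_i\min\{4(1-\lambda),\,2-\eta_i\}\quad\forall i\in[n],\qquad \sum_ip_i\eta_i\le\lambda. \tag{3.1}$$

*Then $\mathbb E\sqrt U\ge\sum_ip_i\theta_ic_i^+$.*

*Proof.* Case I. $u=0$. Then $U=T$, so $S$ contains at most one row with $a_i>0$. Hence $\mathbb E\sqrt U=\sum_ip_ic_i^+$, and the claim follows from $\theta_i^2\le\eta_i(2-\eta_i)\le1$.

Case II. $u>0$. After scaling $\mathbf c$ we may assume $u=1$. Put $\chi_i=\theta_ic_i^+-\eta_i$. We have

$$\chi_i\le(1-\lambda)a_i,\qquad \chi_i\le\sqrt{1+a_i}-1. \tag{3.2}$$

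The first bound follows from $\theta_i^2\le4(1-\lambda)\eta_i$ and the arithmetic–geometric mean inequality. The second follows from $\theta_i^2+(1-\eta_i)^2\le1$ and the Cauchy–Schwarz inequality.

The concave function $y\mapsto\sqrt y-(1-\lambda)(y-T)$ attains its minimum over $[1,1+T]$ at an endpoint. By Lemma 3.3(ii) and (3.2),

$$\sqrt U-(1-\lambda)(U-T)\ge\lambda+\min\{(1-\lambda)T,\ \sqrt{1+T}-1\}\ge\lambda+\chi_{i_*}.$$

Applying the first bound in (3.2) to the other rows of $S$, we obtain $\sqrt U\ge\lambda+\sum_{i\in S}\chi_i$. Now take expectations and use $\sum_ip_i\eta_i\le\lambda$. ∎

### 3.2. Existence of $Y$

To obtain $Y\in\operatorname{conv}\mathcal S^{n,k}_+$ with $\rho X\le Y\le\rho'X$, where $\rho\le\rho'$, it suffices to find $P\in\mathcal P$ such that Procedure 1 satisfies

$$\mathbb E\langle C,Z\rangle\ge\rho\langle C^+,X\rangle-\rho'\langle C^-,X\rangle\qquad\forall C\in\mathbb R^{n\times k}. \tag{3.3}$$

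Indeed, the right-hand side is the minimum of $\langle C,\cdot\rangle$ over the box $[\rho X,\rho'X]$. If this box missed the compact convex hull, a strictly separating $C$ would violate (3.3).

Note that $\int_0^\infty\mathbf x(A_t^c)\,dt=\sum_ic_i^-x_i$. By Lemma 3.3(iii), inequality (3.3) therefore holds once every column satisfies

$$\mathbb E\sqrt U\ge\rho\sum_ic_i^+x_i, \tag{3.4a}$$

$$(1-\mathbf p(A))^+\le\rho'\,\mathbf x(A^c)\qquad\forall A\subseteq[n]. \tag{3.4b}$$

*Proof of Theorem 3.1 (existence).* Let $\rho=1/\varphi_\delta$ and $\rho'=1/\rho$. Then $\rho^2+\delta\rho=1$, and so $\rho^2+\rho\ge1$. Take $W$ from Lemma 2.1 and set

$$P=\rho X+\rho^2W .$$

Then $P\mathbf e\le\mathbf e$. Fix a column and a set $A$, and let $\alpha=\mathbf x(A)$. By (2.1) and the Cauchy–Schwarz inequality, $\mathbf w(A)\ge\alpha^2$. Thus

$$\mathbf p(A)\ge\rho\alpha+\rho^2\alpha^2 .$$

If $\alpha\ge1$, this gives $\mathbf p(A)\ge1$, and (3.4b) holds. The choice $A=[n]$ also shows that $P\in\mathcal P$.

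If $\alpha<1$, we use $\mathbf x(A^c)\ge1-\alpha$ and $\alpha^2\ge(2\alpha-1)^+$. Then (3.4b) follows from

$$1-\rho\alpha-\rho^2(2\alpha-1)^+\le(1-\alpha)/\rho,\qquad 0\le\alpha\le1.$$

This piecewise linear inequality only has to be checked at $\alpha=0,\frac12,1$. There it reads $\rho\le1$, $\rho+1/\rho\ge2$ and $\rho+\rho^2\ge1$, all of which hold.

For (3.4a) we apply Lemma 3.4 with

$$\lambda=\tfrac12,\qquad\theta_i=\rho x_i/p_i,\qquad\eta_i=1-\sqrt{1-\theta_i^2}.$$

Here $\theta_i<1$, because $w_i>0$ whenever $x_i>0$. The first condition in (3.1) holds with equality. Since $1+\sqrt{1-\theta_i^2}\ge2(1-\theta_i)$,

$$p_i\eta_i=\frac{p_i\theta_i^2}{1+\sqrt{1-\theta_i^2}}\le\frac{\rho^2x_i^2}{2(p_i-\rho x_i)}=\frac{x_i^2}{2w_i}.$$

So the second condition in (3.1) follows from (2.1). As $p_i\theta_i=\rho x_i$, the lemma gives (3.4a). ∎

*Proof of Theorem 3.2 (existence).* Let $P$ be the given certificate, $\rho=\rho_\mu$ and $\rho'=1$. Since $1-\mathbf p(A)\le1-\mathbf x(A)\le\mathbf x(A^c)$, condition (3.4b) holds. Set

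$$\lambda=\frac2{4-\mu^2},\qquad\theta_i=\rho\,\frac{x_i}{p_i},\qquad\eta_i=\lambda\,\frac{x_i^2}{p_i^2}.$$

Then $\rho^2=4\lambda(1-\lambda)$, so $\theta_i^2=4(1-\lambda)\eta_i$. Moreover, $\eta_i\le\lambda\mu^2<1$ and $2-\eta_i\ge2-\lambda\mu^2=4(1-\lambda)$. Finally, $\sum_ip_i\eta_i\le\lambda$ by (2.2). Lemma 3.4 gives (3.4a). ∎

### 3.3. Optimality of the constants

The following two examples complete the proofs of Theorems 3.1 and 3.2.

**Example 3.1.** Fix $0<\alpha<1$ and $0<\beta<\delta$. Let $X$ have $m$ rows equal to

$$\Big(\frac\alpha{\sqrt m},\ \frac\beta{k-1},\ \dots,\ \frac\beta{k-1}\Big),$$

followed by $m'$ rows whose entries all equal $1/m'$. The column sums are at least one, the row sums are $\alpha/\sqrt m+\beta$ and $k/m'$, and

$$\|X\|_2^2\le\|X\|_F^2=\alpha^2+\frac{\beta^2m}{k-1}+\frac k{m'}.$$

Choosing $m$, then $k$, then $m'$ large enough, we get $X\in\mathcal R$ and $X\mathbf e\le\delta\mathbf e$. Consider the linear functions

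$$g_1(Z)=\frac1{\sqrt m}\sum_{i\le m}Z_{i1},\qquad g_2(Z)=\frac1m\sum_{i\le m}\sum_{j\ge2}Z_{ij}.$$

If the first column of $Z\in\mathcal S^{n,k}_+$ uses a fraction $f$ of the first $m$ rows, then $g_1(Z)^2\le f$ and $g_2(Z)\le1-f$. Hence the convex inequality $g_1^2+g_2\le1$ holds on the hull.

Since $g_1(X)=\alpha$ and $g_2(X)=\beta$, the existence of $Y\ge\rho X$ in the hull forces $\rho^2\alpha^2+\rho\beta\le1$. Letting $\alpha\to1$ and $\beta\to\delta$ gives $\rho\le1/\varphi_\delta$.

**Example 3.2.** Let $s=\sqrt{1-\mu^2/2}$. Choose $m$ with $s/\sqrt m\le\mu$, and let $\mathbf d=\mathbf e/\sqrt m\in\mathbb R^m$. Put

$$X=\begin{bmatrix}\mu/2&\mu/2\\ s\mathbf d&0\\0&s\mathbf d\end{bmatrix},\qquad P=\begin{bmatrix}1/2&1/2\\ \mathbf e&0\\0&\mathbf e\end{bmatrix}.$$

The column sums of $X$ are at least $\mu/2+s^2\ge1$, and $P$ is a certificate with $X\le\mu P$.

Let $g_1(Z)$ be $m^{-1/2}$ times the sum of the entries of $Z$ in the two blocks occupied by $s\mathbf d$, and let $g_2(Z)=Z_{11}+Z_{12}$. For $Z\in\mathcal S^{n,2}_+$, at most one of $Z_{11},Z_{12}$ is nonzero, so $g_1\le1+\sqrt{1-g_2^2}$. Hence the convex inequality

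$$\big((g_1-1)^+\big)^2+g_2^2\le1$$

holds on the hull. We have $g_1(X)=2s$ and $g_2(X)=\mu$. Suppose that the hull contains some $Y\ge\rho X$ with $\rho\ge\rho_\mu$. Then $2\rho s>1$ and $(2\rho s-1)^2+\rho^2\mu^2\le1$. This means $\rho\le4s/(4-\mu^2)=\rho_\mu$.

For $\mu=1$ we may take $m=1$, so a $3\times2$ matrix attains the constant. Adding a diagonal block $I_{k-2}$ and zero rows extends the example to every $1<k<n$.

## 4. Approximate projection onto $\mathcal S^{n,k}_+$

In this section, polynomial time means deterministic time polynomial in the size of a rational input $C$ and in $\log(1/\varepsilon)$. Output columns are given as rational vectors that are to be normalized.

**Theorem 4.1.** *Given $C$ and $\varepsilon>0$, one can compute in polynomial time matrices $Z,Z'\in\mathcal S^{n,k}_+$ such that*

$$\langle C,Z\rangle\ge\max_{X\in\mathcal S^{n,k}_+}\Big\langle\tfrac{2\sqrt2}3C^+-C^-,\,X\Big\rangle-\varepsilon, \tag{4.1}$$

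$$\|Z'-C\|_F^2\le\tfrac43\operatorname{dist}^2(C,\mathcal S^{n,k}_+)+\varepsilon. \tag{4.2}$$

For $C\ge0$, inequality (4.1) is a $2\sqrt2/3$-approximation for (1.2). It says little about the distance when $C$ is close to $\mathcal S^{n,k}_+$, so (4.2) needs its own relaxation.

### 4.1. A relaxation for the distance

We treat the largest entry of each column exactly. Fix a column, number the rows so that $a_1=\max_ia_i$, and let $b=\sum_{i\ge2}a_i$. For $\mathbf p\in[0,1]^n$ define

$$\begin{aligned}\Gamma(\mathbf p)=\max_{s_0,s_1}\ \ &\sqrt{p_1(p_1a_1+s_1)}+\sqrt{(1-p_1)s_0}\\ \text{s.t.}\ \ &0\le s_1\le p_1b,\quad0\le s_0\le(1-p_1)b,\quad s_0+s_1=\sum_{i\ge2}a_ip_i .\end{aligned} \tag{4.3}$$

Geometric means of nonnegative affine functions are concave, so $\Gamma$ is concave. The function $\Lambda$ is convex and piecewise linear on $\{\mathbf e^\top\mathbf p\ge1\}$. Restoring the column index, we obtain the convex program

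$$\min_{P\in\mathcal P}\ F(P):=\sum_{j\in[k]}\Big(\|\mathbf c_j\|^2+1-2\Gamma_j(\mathbf p_j)+2\Lambda_j(\mathbf p_j)\Big). \tag{4.4}$$

If $\mathbf p$ is the indicator vector of a nonempty set $S$, then $\Gamma(\mathbf p)=(\sum_{i\in S}a_i)^{1/2}$ and $\Lambda(\mathbf p)=\min_{i\in S}c_i^-$. Every nonnegative unit vector $\mathbf z$ with support $S$ has $\mathbf e^\top\mathbf z\ge1$, and therefore $\mathbf c^\top\mathbf z\le\Gamma(\mathbf p)-\Lambda(\mathbf p)$. Taking for $P$ the support of a projection of $C$, we get

$$\min_{P\in\mathcal P}F(P)\le\operatorname{dist}^2(C,\mathcal S^{n,k}_+). \tag{4.5}$$

**Lemma 4.2.** *For any $P\in\mathcal P$, each column in Procedure 1 satisfies*

$$\|\mathbf c^+\|-\mathbb E\sqrt U\le\tfrac43\big(\|\mathbf c^+\|-\Gamma(\mathbf p)\big).$$

*Proof.* The claim is trivial if $\mathbf c^+=0$, so we scale to $a_1+b=1$. Write $U=a_1\xi+r$, where $\xi$ is the indicator of the event $1\in S$. The pair $(\xi,r)$ takes values in $\mathcal D=\{0,1\}\times[0,b]$.

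Let $(s_0,s_1)$ solve (4.3). Let $(\xi',r')$ equal $(1,s_1/p_1)$ with probability $p_1$, and $(0,s_0/(1-p_1))$ otherwise. This pair takes values in $\mathcal D$, has the same mean as $(\xi,r)$, and satisfies $\mathbb E\sqrt{a_1\xi'+r'}=\Gamma(\mathbf p)$. It therefore suffices to find an affine function $\ell$ such that

- (a) $\ell(\xi,r)\le1-\sqrt{a_1\xi+r}$ on all of $\mathcal D$;
- (b) $1-\sqrt U\le\frac43\ell(\xi,r)$ in every outcome of Procedure 1.

By Lemma 3.3(ii), every outcome satisfies $u^2\le U\le\min\{1,u^2+a_1\}$. In particular, $r\le u^2$ when $\xi=1$, and $r\ge u^2$ when $\xi=0$.

For $\tau>0$, the tangent $\ell_\tau(y)=1-(\tau^2+y)/(2\tau)$ lies below $1-\sqrt y$. A direct calculation shows that

$$1-\omega\le\tfrac43\ell_\tau(\omega^2)\iff2(\omega-\tau)^2\le\tau(1-\omega). \tag{4.6}$$

Case I. $u\ge\frac12$. Take $\ell=\ell_1(a_1\xi+r)$. For $\tau=1$, the inequalities in (4.6) hold for all $\omega\in[\frac12,1]$, which gives (b).

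In the remaining cases $u<\frac12$, and we put $\tau=u+\frac12$. The right-hand inequality in (4.6) holds at $\omega=u$, since $\tau(1-u)\ge\frac12$. It also holds at $\omega=\frac34+\frac u2$, where $\omega-\tau=1-\omega\in[0,\tau/2]$. By convexity it holds between these two points. As $(\frac34+\frac u2)^2\ge u^2+\frac9{16}$, we obtain

$$1-\sqrt y\le\tfrac43\ell_\tau(y)\qquad\forall y\in[u^2,\,u^2+\tfrac9{16}]. \tag{4.7}$$

Case II. $a_1\le\frac9{16}$. Take $\ell=\ell_\tau(a_1\xi+r)$ and use (4.7).

From now on $a_1>\frac9{16}$, so that $\beta:=\sqrt b<\frac34$. Since $1-\sqrt{a_1+r}=(b-r)/(1+\sqrt{a_1+r})$, we have

$$\tfrac12(b-r)\le1-\sqrt{a_1+r}\le\tfrac47(b-r)\qquad\forall r\in[0,b]. \tag{4.8}$$

Case III. $\beta\le u+\frac14$. Take $\ell=(1-\beta)(1-\xi)+(b-r)/2$. For $\xi=1$, both (a) and (b) follow from (4.8). For $\xi=0$, property (a) follows from $\beta-\sqrt r\ge(b-r)/2$. For (b) with $\xi=0$, put $\omega=\sqrt r\in[u,\beta]$. Then $1-\beta\ge\frac34-\omega\ge0$, and hence

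$$\tfrac43\ell(0,r)-(1-\omega)=\tfrac23\Big[(1-\beta)^2-\big(\tfrac34-\omega\big)^2+\tfrac1{16}\Big]\ge0 .$$

Case IV. $\beta>u+\frac14$. Take $\ell(0,r)=\ell_\tau(r)$ and $\ell(1,r)=b/2-r/(2\tau)$. The slopes in $r$ agree, so $\ell$ is affine. Property (a) follows from the tangent bound, (4.8) and $\tau\le1$. For $\xi=0$, property (b) follows from (4.7), since $u^2\le r\le b<\frac9{16}$.

For $\xi=1$ we use $r\le u^2$, $b-u^2\ge\frac1{16}+\frac u2$ and $u(1-2u)\le\frac18$ to get

$$\begin{aligned}\tfrac43\ell(1,r)-\tfrac47(b-r)&=\frac2{21}\Big[b-r-7r\,\frac{1-2u}{1+2u}\Big]\\&\ge\frac2{21}\Big[\frac1{16}+\frac u2-\frac{7u}{8(1+2u)}\Big]=\frac2{21}\cdot\frac{(u-\frac18)^2+\frac3{64}}{1+2u}>0 .\end{aligned}$$

Together with (4.8), this gives (b). ∎

*Proof of Theorem 4.1.* If $k=n$, then (1.2) is an assignment problem and can be solved exactly. Let $k<n$. Then $\mathcal P$ and the set of pairs $(X,P)$ in (2.2) are convex bodies, with interior points given by suitable constant matrices. The ellipsoid method [8] finds feasible, nearly optimal rational points for the convex programs below in polynomial time. The decomposition in S2 can be computed with polynomially many matchings. Trying all of them gives an outcome at least as good as the expectation.

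For (4.1), maximize $\langle\rho_1C^+-C^-,X\rangle$ over the pairs $(X,P)$ in (2.2) to accuracy $\varepsilon$, and round $P$. The proof of Theorem 3.2 gives (3.3) with $\rho=\rho_1$ and $\rho'=1$. Since $\mathcal S^{n,k}_+\subseteq\mathcal Q$, this implies (4.1).

For (4.2), solve (4.4) to accuracy $3\varepsilon/4$, and round $P$. By Lemma 3.3(iii), each column satisfies

$$\mathbb E\|\mathbf z-\mathbf c\|^2=\big(\|\mathbf c\|^2+1-2\|\mathbf c^+\|\big)+2\Lambda(\mathbf p)+2\big(\|\mathbf c^+\|-\mathbb E\sqrt U\big).$$

The first two terms are nonnegative. By Lemma 4.2, the expected squared distance is thus at most $\frac43F(P)$. Now (4.5) gives (4.2). ∎

### 4.2. Exact recovery of planted projections

Jiang et al. [10, Proposition A.1] construct matrices $C$ whose projection is known. At the highest noise level in their experiments, and for $k\ge50$, the penalty method with $V=\mathbf e/\sqrt k$ finds this projection in none of the 50 runs. With a suitable $V$, a single convex constraint already identifies it.

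**Proposition 4.3.** *Let $C=X^*L^\top$, where $X^*\in\mathcal S^{n,k}_+$ and $L\in\mathbb R^{k\times k}$ satisfies $L_{jj}>0$ and $L_{lj}<\sqrt{L_{ll}L_{jj}}$ for $l\ne j$. Put $v_j=\sqrt{L_{jj}}$ and $V=v/\|v\|$. Then $X^*$ is the unique maximizer of $\langle C,X\rangle$ over $\{X\ge0:\|XV\|_F\le1\}$, and hence over $\mathcal R$ and over $\mathcal Q$.*

*Proof.* We have $C\le X^*vv^\top$. For every feasible $X$,

$$\langle C,X\rangle\le(X^*v)^\top(Xv)\le\|v\|^2=\langle C,X^*\rangle .$$

Equality in the second step forces $Xv=X^*v$, so $X$ vanishes on the zero rows of $X^*$. On the other rows, equality in the first step forces $X$ to vanish outside the support of $X^*$. Then $Xv=X^*v$ gives $X=X^*$. ∎

The hypothesis on $L$ is equivalent to the one in [10]. Optimizing over $\mathcal R$ or $\mathcal Q$ does not require knowing $v$.

## 5. Concluding remarks

Taken together, the constraints $\|XV\|_F\le1$ and the bounds on row and column sums determine $\operatorname{conv}\mathcal S^{n,k}_+$ up to the golden ratio. Requiring the auxiliary matrix in (2.1) to dominate $X$ improves the factor to $2\sqrt2/3$. These lower factors are sharp for the respective relaxations. We do not claim that the upper factor in Theorem 3.1 or the ratio $4/3$ in (4.2) is optimal. By Appendix A, the best polynomial-time ratios for (1.2) and (1.3) are bounded away from one unless P = NP. Their exact values remain open.

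## Appendix A. Hardness of problems (1.2) and (1.3)

Results of this type are familiar for allocation problems, and the gadget below is that of Lenstra, Shmoys and Tardos [12]. We include the argument in order to cover the distance objective.

**Proposition A.1.** *There is $\varepsilon_0>0$ such that it is NP-hard to approximate (1.2) within the factor $1-\varepsilon_0$, or (1.3) within the factor $1+\varepsilon_0$, even when $C$ has entries in $\{0,3,4,5\}$.*

*Proof.* Consider instances of three-dimensional matching with three classes of $q$ elements, where each element lies in at least one and at most $d$ triples. By [16], there are constants $d$ and $\kappa>0$ for which it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has at most $(1-\kappa)q$ triples.

Create one column for each of the $k\le dq$ triples. Create the following rows, each of which is nonzero exactly in the columns of the triples containing its element:

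- for an element of the first class lying in $m$ triples, $m-1$ rows of value $5$;
- for an element of the second class, one row of value $3$;
- for an element of the third class, one row of value $4$.

There are $n=k+q$ rows, and their squared values sum to $25k$. For $Z\in\mathcal S^{n,k}_+$, let $U_j$ be the sum of $C_{ij}^2$ over the support of $\mathbf z_j$. Then $\sum_jU_j\le25k$, so

$$\langle C,Z\rangle\le\sum_j\sqrt{U_j}\le5k-\frac1{10}\sum_j\big(\sqrt{U_j}-5\big)^2. \tag{A.1}$$

Case I. There is a perfect matching. Give each of its triples the corresponding rows of values $3$ and $4$. Give every other triple one row of value $5$. This attains $\langle C,Z\rangle=5k$.

Case II. Every matching has at most $(1-\kappa)q$ triples. Call an element of the first class good if $U_j=25$ for all of its triples. One of these triples receives none of the element's rows of value $5$, so it receives both its row of value $3$ and its row of value $4$. Choosing one such triple for each good element produces a matching. Hence at least $\kappa q$ elements of the first class are not good, and at least $\kappa q$ columns have $U_j\ne25$. For these columns $U_j\le16$ or $U_j\ge34$, so $(\sqrt{U_j}-5)^2>\frac12$. By (A.1), $\langle C,Z\rangle\le5k-\kappa k/(20d)$.

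This is a constant relative gap for (1.2). The optimal value of (1.3) is $\|C\|_F^2-9k\le25dk$ in Case I. In Case II it exceeds $\|C\|_F^2-9k$ by at least $\kappa k/(10d)$, which is again a constant relative gap. ∎
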